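\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nr}{\C^{n\times r}}
\newcommand{\rr}{\C^{r\times r}}
\newcommand{\quot}{\nr/U(r)}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Distortion analysis of the matrix phase retrieval quotient\\
in unitarily invariant norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
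\maketitle

\begin{abstract}
In matrix phase retrieval a signal $z\in\nr$, $n\ge r$, is determined only up to a
unitary factor on the right. The map $\theta(z)=(zz^*)^{1/2}$ embeds the resulting
quotient into the Hermitian matrices with distortion at most $\sqrt2$ in the Frobenius
norm. In other norms $\theta$ can behave much worse, and we ask whether another map can
take its place. We allow arbitrary nonlinear maps into Hermitian matrices of any size,
with the same norm on the source and the target. For the Schatten $p$ norm with
$1\le p\le2$ we prove that the least distortion has order $\min\{p/(p-1),\log 2r\}$, so
that it grows like $\log r$ for the nuclear norm. For $2<p<\infty$ it has order $p$ once
$r$ is large enough in terms of $p$. In both ranges $\theta$ is optimal up to an absolute
factor. For any unitarily invariant norm satisfying a lower $q$-estimate with $q<\infty$,
we show that embeddings of dimension-free distortion exist only if $\theta$ is one.
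Finally, we compute the exact Euclidean distortion of the product distance $d$ of Balan
and Dock.
\end{abstract}

\section{Introduction}
Let $n\ge r\ge1$ and let $U(r)$ act on $\nr$ by right multiplication. We write $\quot$
for the set of orbits and $\Sym(\C^N)$ for the $N\times N$ Hermitian matrices. Let $\Phi$
be a \emph{symmetric gauge}, that is, a norm on finitely supported real sequences which
is invariant under permutations and sign changes. Applied to singular values it gives a
unitarily invariant norm $\|\cdot\|_\Phi$ on matrices of every size. For the Schatten
norms we replace the subscript $\Phi$ by $p$. Each gauge defines a metric on $\quot$,
\begin{equation}
D_\Phi(x,y)=\min_{U\in U(r)}\|x-yU\|_\Phi .
\end{equation}
The \emph{distortion} of a map between metric spaces is the ratio of its optimal upper and
lower Lipschitz constants. We will compare the following two quantities:
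\begin{align}
\kappa_\Phi(n,r)&:=\text{distortion of }\ \theta:(\quot,D_\Phi)\to
(\Sym(\C^n),\|\cdot\|_\Phi),\quad \theta(z)=(zz^*)^{1/2},\\
c_\Phi(n,r)&:=\sup_{\substack{E\subset\quot\\ E\text{ finite}}}\ \inf_{N,\,f}\
\text{distortion of }\ f:(E,D_\Phi)\to(\Sym(\C^N),\|\cdot\|_\Phi).
\end{align}
Clearly $1\le c_\Phi\le\kappa_\Phi$. A lower bound on $c_\Phi$ applies to every embedding
of the quotient, and even to embeddings designed for one finite set of signals.

In their study of phase retrievable matrix frames, Balan and Dock \cite{BD} proved that
$\kappa_2(n,r)=\sqrt2$ for $n\ge2$; see also Derksen \cite{Derksen}. The bound does not
depend on the dimensions, so stability on the quotient can be studied in a linear space,
as is done for instance in \cite{ABDE}. It is now known that no map does better. Cahill,
Iverson and Mixon \cite{CIM} proved this for $r=1$, and Blum-Smith, Derksen, Mixon,
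Qaddura and Vose \cite{BDMQV} for all $r$. Balan and Dock also observe that every $D_\Phi$
is a metric, but all of these embedding results concern the Frobenius norm. For other
norms the behaviour of $\theta$ is governed by the Lipschitz theory of the matrix absolute
value. Kato \cite{Kato} and Davies \cite{Davies} showed that the absolute value is not
Lipschitz in the operator norm and the nuclear norm, respectively. Kosaki \cite{Kosaki}
characterized the norms in which it is Lipschitz (see also \cite{DDPS}). Caspers,
Montgomery-Smith, Potapov and Sukochev \cite{CMPS} found the order $p^2/(p-1)$ of the best
constant for Lipschitz functions of Hermitian matrices in the Schatten $p$ norm. The
negative results of this theory concern maps given by functional calculus. They leave open
whether the loss is a defect of the formula $(zz^*)^{1/2}$ or a property of the quotient
itself. We know of no earlier estimate of $c_p(n,r)$ that decides this. Our results are as
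follows.
\begin{itemize}
\item In Section \ref{sec:dist}, Proposition \ref{prop:upper} derives upper bounds for
$\kappa_\Phi$ from the theorems just quoted.
\item In Section \ref{sec:geom}, Theorem \ref{thm:tangent} shows that near a matrix with
rapidly decreasing singular values, $\quot$ resembles the normed space of matrices modulo
upper triangular matrices. This reduces lower bounds for $c_\Phi$ to a linear problem.
\item In Section \ref{sec:bounds}, Theorem \ref{thm:schatten}, our main result, gives
\[
c_p(n,r)\asymp\kappa_p(n,r)\asymp
\begin{cases}
\min\{p/(p-1),\ \log 2r\}, & 1\le p\le2,\\
p, & 2<p<\infty\text{ and }r\ge r_0(p),
\end{cases}
\]
with absolute implied constants. Theorem \ref{thm:general} determines all gauges for
which $c_\Phi(n,r)$ stays bounded. Theorem \ref{thm:d} finds the exact Euclidean
distortion of the second distance $d$ of \cite{BD}. For $r\ge2$ and $n\ge3$ it is
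$\sqrt2$, while the embedding $\psi$ used there has distortion at least $2$.
\end{itemize}
To see what this means for phase retrieval, consider any analysis map whose values are
lists of real numbers or Hermitian matrices and which is invariant under $z\mapsto zU$.
Examples are the map $\alpha(z)=(\|f_j^*z\|_2)_j$ of \cite{BD} and its matrix valued
variant $(\theta(f_j^*z))_j$, each followed by arbitrary processing. Such a list is a block
diagonal Hermitian matrix. If errors in the signal and in the data are both measured in
the nuclear norm, then the condition number of the analysis map is at least
$(\log r-\frac12)/2\pi$, however the measurements are chosen and however many are taken.

The linear arguments build on ideas from Banach space theory. Our limiting space is a
matrix analogue of $L^1/H^1$. The contrast between that space and complex uniformly convex
spaces such as the trace class is classical \cite{DGT,HP}, and the qualitative linear
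statement at $p=1$ will not surprise specialists. Lemma \ref{lem:hardy} is a Hardy
inequality, known for the trace class \cite{BP}, which we make uniform in $p$ by factoring
and then interpolating as in Pisier \cite{Pisier}. Lemma \ref{lem:convex} is an elementary
variant of a theorem of Tomczak-Jaegermann \cite{TJ}. For $p>2$ we use Ramsey's theorem in
the manner of Brunel and Sucheston \cite{BS}. That argument is related in spirit to
Arazy's analysis of infinite triangular arrays in Schatten classes \cite{Arazy}, but here
the arrays are finite and the constants must not degrade with $p$.

Throughout, logarithms are natural, $p'=p/(p-1)$, and expressions such as $p^2/(p-1)$ are
infinite at $p=1$ and $p=\infty$. We write $e_{ij}$ for the matrix units and
$|A|=(A^*A)^{1/2}$, and we put $\re A=(A+A^*)/2$ and $\im A=(A-A^*)/2i$. Allowing
non-Hermitian targets would leave $c_p$ unchanged, since
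$\hat A=\left[\begin{smallmatrix}0&A\\A^*&0\end{smallmatrix}\right]$ satisfies
$\|\hat A\|_p=2^{1/p}\|A\|_p$.

\section{Unitarily invariant distances and the square root embedding}\label{sec:dist}
We need two standard notions from \cite{LT}.

\begin{definition}\label{def:gauge}
The gauge $\Phi$ satisfies a \emph{lower $q$-estimate}, where $1\le q<\infty$, if there is
a constant $\Gamma$ such that
\begin{equation}\label{eq:lowerq}
\Big(\sum_k\Phi(s_k)^q\Big)^{1/q}\le\Gamma\,\Phi\Big(\sum_ks_k\Big)
\end{equation}
for every finite family of disjointly supported sequences $s_k$. Put
\[
\gamma_m(\Phi)=\sup_{z\ne0}\frac{\|I_m\otimes z\|_\Phi}{\|z\|_\Phi}\le m,
\]
where $z$ ranges over square matrices of all sizes. The \emph{lower Boyd index} of $\Phi$
is $\lim_m\log m/\log\gamma_m(\Phi)$. The \emph{upper Boyd index} is defined in the same
way with an infimum over $z$.
\end{definition}

Parts (ii) and (iii) of the next proposition restate known results on the absolute value.
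Part (i) needs an argument because the minimum in $D_\Phi$ is over $U(r)$ and not $U(n)$.

\begin{proposition}\label{prop:upper}
There is an absolute constant $C$ such that the following hold.
\begin{enumerate}[(i)]
\item $D_\Phi(x,y)\le\sqrt2\,\|\theta(x)-\theta(y)\|_\Phi$ for every $\Phi$ and all
$x,y\in\nr$.
\item $\kappa_p(n,r)\le C\min\{p^2/(p-1),\log2r\}$ for $1\le p\le\infty$.
\item If both Boyd indices of $\Phi$ lie in $(1,\infty)$, then
$\sup_{n\ge r}\kappa_\Phi(n,r)<\infty$.
\end{enumerate}
\end{proposition}
\begin{proof} See \ref{pf:upper}. \end{proof}

Here and below $\sup_{n\ge r}$ is taken over both $n$ and $r$.

\section{Geometry of the quotient near a drop in rank}\label{sec:geom}
Appending rows of zeros does not change $D_\Phi$, so we regard $\rr$ as a subset of $\nr$.
At an invertible $a\in\rr$ the directions along the orbit form the vertical space
$\{aZ:Z^*=-Z\}$ of \cite{BD}. If $a$ is diagonal with rapidly decreasing entries, the part
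of $aZ$ below the diagonal is negligible next to the part above it. This suggests the
following definition.

\begin{definition}
Let $\V_r\subset\rr$ be the real subspace of upper triangular matrices with purely
imaginary diagonal. For $w\in\rr$ and $\delta>0$ put
\[
\nu_\Phi(w)=\min_{v\in\V_r}\|w-v\|_\Phi,\qquad
a_\delta=\operatorname{diag}(\delta,\delta^2,\dots,\delta^r).
\]
A \emph{corner} is a set of positions of the form $\{(i,j):i>k\ge j\}$. Given a partition
of $\{1,\dots,r\}$ into consecutive intervals and an integer $k\ge1$, the $k$th
\emph{block subdiagonal} is the union of the blocks in positions $(b+k,b)$.
\end{definition}

\begin{theorem}\label{thm:tangent}
Let $\Phi$ be a symmetric gauge and let $n\ge r$.
\begin{enumerate}[(i)]
\item For all $w,w'\in\rr$,
\[
\lim_{\delta\to0^+}\ \lim_{t\to0^+}\frac1tD_\Phi(a_\delta+tw,\,a_\delta+tw')
=\nu_\Phi(w-w').
\]
\item If $w$ is supported on a corner, or is supported on one block subdiagonal, or is
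real and diagonal, then $\nu_\Phi(w)=\|w\|_\Phi$.
\item If $K>c_\Phi(n,r)$, then for some $N$ there is a real linear map
$u:\rr\to\Sym(\C^N)$ with
\begin{equation}\label{eq:u}
\nu_\Phi(w)\le\|u(w)\|_\Phi\le K\nu_\Phi(w)\le K\|w\|_\Phi .
\end{equation}
\item For such a $u$, the map $u_+(w)=\frac12\big(u(w)-i\,u(iw)\big)$ is complex linear
and satisfies
\begin{equation}\label{eq:uplus}
\tfrac12\nu_\Phi(w)\le\|u_+(w)\|_\Phi\le K\|w\|_\Phi .
\end{equation}
Both $u$ and $u_+$ vanish on strictly upper triangular matrices.
\end{enumerate}
\end{theorem}
\begin{proof} See \ref{pf:tangent}. \end{proof}

\section{Computation of distortion bounds}\label{sec:bounds}
The obvious way to build a map satisfying \eqref{eq:u} is to discard the upper triangular
part of $w$, at the cost of the norm of the triangular truncation. A general $u$ need not
be of this form, and its target dimension is not controlled. Nevertheless, in the ranges
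below it pays a cost of the same order.

\begin{theorem}\label{thm:schatten}
There is an absolute constant $C$ such that the following hold for all $n\ge r$.
\begin{enumerate}[(i)]
\item For the nuclear norm,
\[
\frac1{2\pi}\Big(\log r-\frac12\Big)\le c_1(n,r)\le\kappa_1(n,r)\le C\log2r .
\]
\item For $1\le p\le2$,
\[
\frac1{26}\min\{p',\log2r\}\le c_p(n,r)\le\kappa_p(n,r)\le C\min\{p',\log2r\}.
\]
\item For $2<p<\infty$ there is $r_0(p)$ such that for $r\ge r_0(p)$,
\[
\frac p{11}\le c_p(n,r)\le\kappa_p(n,r)\le Cp .
\]
\end{enumerate}
In particular $\sup_{n\ge r}c_p(n,r)\asymp p^2/(p-1)$ for $1<p<\infty$.
\end{theorem}
\begin{proof} See \ref{pf:small} for (i) and (ii), and \ref{pf:large} for (iii).
\end{proof}

\begin{remark}
The number $r_0(p)$ comes from Ramsey's theorem and is very large. Some threshold is
needed: by Proposition \ref{prop:upper}(ii), it must grow at least exponentially in $p$.
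\end{remark}

For a general gauge one degenerate case must be set aside, in which the target contains
almost isometric copies of all finite metric spaces. The operator norm is an example. In
every other case, if $\theta$ fails to have bounded distortion then so does every map.

\begin{theorem}\label{thm:general}
Let $\Phi$ be a symmetric gauge.
\begin{enumerate}[(i)]
\item If $\Phi$ satisfies no lower $q$-estimate with $q<\infty$, then $c_\Phi(n,r)=1$ for
all $n\ge r$.
\item If $\Phi$ satisfies a lower $q$-estimate for some $q<\infty$, the following are
equivalent:
\begin{enumerate}[(a)]
\item $\sup_{n\ge r}c_\Phi(n,r)<\infty$;
\item $\sup_{n\ge r}\kappa_\Phi(n,r)<\infty$;
\item $\gamma_m(\Phi)<m$ for some $m$, that is, the lower Boyd index of $\Phi$ exceeds $1$.
\end{enumerate}
\end{enumerate}
\end{theorem}
\begin{proof} See \ref{pf:general}. \end{proof}

Balan and Dock \cite{BD} also introduce the metric
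\begin{equation}\label{eq:d}
d(x,y)=\min_{U\in U(r)}\|x-yU\|_2\|x+yU\|_2
=\sqrt{(\|x\|_2^2+\|y\|_2^2)^2-4\|x^*y\|_1^2}
\end{equation}
and the embedding $\psi(x)=\|x\|_2\theta(x)$. They prove
$d(x,y)\le2\|\psi(x)-\psi(y)\|_2$, with the constant $2$ optimal for $r\ge2$. Since
$d(x,0)=\|\psi(x)\|_2$, the distortion of $\psi$ is then at least $2$. Here a different
embedding does better.

\begin{theorem}\label{thm:d}
Let $e(n,r)$ be the least distortion of a map from $(\quot,d)$ into a Hilbert space.
\begin{enumerate}[(i)]
\item For all $n\ge r$, the map $\Theta(x)=\theta(x)\otimes\theta(x)$ satisfies
\[
\|\Theta(x)-\Theta(y)\|_2\le d(x,y)\le\sqrt2\,\|\Theta(x)-\Theta(y)\|_2 .
\]
If $r\ge2$ and $n\ge3$, then $e(n,r)=\sqrt2$.
\item If $n\ge2$, then $e(n,1)=\sqrt{2-2/n}$.
\item $e(2,2)=1$.
\end{enumerate}
\end{theorem}
\begin{proof} See \ref{pf:d}. \end{proof}

\section{Conclusion}
The dimension-free embedding of $\quot$ in the Frobenius norm has no counterpart in the
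nuclear norm, where the best distortion grows like $\log r$. For $1<p<\infty$ the best
dimension-free distortion has order $p^2/(p-1)$. The square root embedding attains both
orders, so the classical losses of the matrix absolute value are forced by the geometry of
the quotient. We have not determined $c_p(n,r)$ for $p>2$ and $r<r_0(p)$. Nor have we
determined whether $c_1(r,r)/\log r$ converges; any limit is at least $1/2\pi$. For the
operator norm, Theorem \ref{thm:general}(i) concerns finite sets and unrestricted $N$, and
it would be interesting to know what happens when $N$ is polynomial in $n$.

\appendix

\section{Proofs for Section \ref{sec:dist}}
\subsection{Proof of Proposition \ref{prop:upper}}\label{pf:upper}
\begin{proof}
The singular value decomposition gives $V,W\in\nr$ with orthonormal columns such that
$\theta(x)=xV^*$ and $\theta(y)=yW^*$. Let $\Delta=\theta(x)-\theta(y)$ and write
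$W^*V=UP$ with $U\in U(r)$ and $P\ge0$. Then $\Delta V=x-yUP$ and $\Delta WU=xP-yU$. Adding
these gives
\[
x-yU=\Delta B,\qquad B=(V+WU)(I+P)^{-1}.
\]
Since $(V+WU)^*(V+WU)=2(I+P)$, we have $B^*B=2(I+P)^{-1}\le2I$. This proves (i).

Suppose that $\||A|-|A'|\|_\Phi\le L\|A-A'\|_\Phi$ for all Hermitian $A,A'$. The dilation
$\hat x$ satisfies $|\hat x|=\theta(x)\oplus|x|$, so for every $U\in U(r)$
\[
\|\theta(x)-\theta(y)\|_\Phi\le L\|\hat x-\widehat{yU}\|_\Phi\le2L\|x-yU\|_\Phi .
\]
Together with (i) this gives $\kappa_\Phi\le2\sqrt2L$. When both Boyd indices lie in
$(1,\infty)$, such an $L$ exists independently of the size \cite{Kosaki,DDPS}. This proves
(iii).

For $1<p<\infty$ one may take $L=C_0p^2/(p-1)=C_0(p+p')$ with $C_0$ absolute \cite{CMPS}.
For the logarithmic bound put $m=\max\{2,\log2r\}$. If $m'\le p\le m$, then $p+p'\le2m$.
Otherwise one of the exponents $s\in\{m',m\}$ has $|1/p-1/s|\le1/m$. On matrices of rank at
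most $2r$ the $p$ and $s$ norms then agree within a factor $(2r)^{1/m}\le e$. Both
$\Delta$ and $x-yU$ have rank at most $2r$, so $\kappa_p\le e^2\kappa_s$, and (ii) follows.
\end{proof}

\section{Proofs for Section \ref{sec:geom}}
\subsection{Proof of Theorem \ref{thm:tangent}}\label{pf:tangent}
We use the following linearization theorem.

\begin{theorem}[Ribe \cite{Ribe}, Heinrich and Mankiewicz \cite{HM}; see
{\cite[Section 1]{GNS}}]\label{thm:ribe}
Let $X$ be a finite dimensional real normed space and $Y$ a real Banach space. If every
finite subset of $X$ embeds into $Y$ with distortion at most $K_0$, then for each $K>K_0$
there is a linear embedding of $X$ into $Y$ with distortion less than $K$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:tangent}]
To prove (i), fix $a=a_\delta$. For $U\in U(r)$,
\begin{equation}\label{eq:quotient}
\frac{(a+tw)-(a+tw')U}{t}=w-w'U-a\,\frac{U-I}{t}.
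\end{equation}
If $U=e^{tZ}$ with $Z^*=-Z$, this tends to $w-w'-aZ$. Conversely, let $U_t$ minimize the
norm of \eqref{eq:quotient}. That norm is at most $\|w-w'\|_\Phi$ and $a$ is invertible,
so $Z_t=(U_t-I)/t$ is bounded. Hence $U_t\to I$. Since $Z_t+Z_t^*=-tZ_t^*Z_t$, every limit
point of $Z_t$ is skew-Hermitian. The inner limit in (i) therefore exists and equals the
distance from $w-w'$ to $\{a_\delta Z:Z^*=-Z\}$. This subspace is $L_\delta\V_r$, where
\[
L_\delta v=v-\sum_{i<j}\delta^{\,j-i}\,\overline{v_{ij}}\,e_{ji}.
\]
As $\delta\to0$ the real linear operator $L_\delta$ on $\rr$ tends to the identity, which
gives (i).

For (ii) it suffices to find a real linear contraction of $(\rr,\|\cdot\|_\Phi)$ that fixes
$w$ and annihilates $\V_r$. For a corner, multiply on the left and right by coordinate
projections. For the $k$th block subdiagonal, average $\bar\zeta^kU_\zeta(\cdot)U_\zeta^*$
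over the unit circle, where $U_\zeta$ acts as $\zeta^b$ on the $b$th interval. For a real
diagonal matrix, take the real part of the diagonal.

For (iii) choose $K_0$ with $c_\Phi(n,r)<K_0<K$. Let $X=\rr/\V_r$ with the norm $\nu_\Phi$,
and let $Y$ be the completion of $\bigcup_N\Sym(\C^N)$ in $\|\cdot\|_\Phi$. Given a finite
subset of $X$, fix representatives. By (i), choosing first $\delta$ and then $t$ small, the
map $w\mapsto a_\delta+tw$ embeds this subset into $\quot$ with distortion as close to $1$
as we wish. The subset thus embeds into $Y$ with distortion at most $K_0$. Theorem
\ref{thm:ribe} gives a linear embedding of $X$ with distortion less than $K$. A small
perturbation of the images of a basis puts its range in some $\Sym(\C^N)$, and rescaling
gives \eqref{eq:u}.

For (iv), one checks directly that $u_+(iw)=iu_+(w)$. The upper bound in \eqref{eq:uplus}
is the triangle inequality, and the lower bound follows from $u(w)=u_+(w)+u_+(w)^*$. If $w$
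is strictly upper triangular, then both $w$ and $iw$ lie in $\V_r$.
\end{proof}

\section{Proofs for Section \ref{sec:bounds}}
All upper bounds in Theorem \ref{thm:schatten} follow from Proposition
\ref{prop:upper}(ii), so only the lower bounds remain.

\subsection{Proof of Theorem \ref{thm:schatten}(i) and (ii)}\label{pf:small}
For an $N\times N$ matrix function $G$ on the unit circle, let $G_k$ be its Fourier
coefficients and put $\|G\|_{L^s}=(\int\|G\|_s^s)^{1/s}$, with normalized arc length.

\begin{lemma}\label{lem:hardy}
Let $1\le p\le2$ and let $F(\zeta)=\sum_{k=0}^{m-1}F_k\zeta^k$ with $F_k\in\C^{N\times N}$.
Then
\[
\sum_{k=0}^{m-1}\frac{\|F_k\|_p}{k+1}\le\pi\|F\|_{L^p}.
\]
\end{lemma}
\begin{proof}
Let $\mathcal P$ be the projection onto nonnegative frequencies. We first show that
\begin{equation}\label{eq:riesz}
\|\mathcal PG\|_{L^4}^2\le(1+\sqrt2)\|G\|_{L^4}^2 .
\end{equation}
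By density we may take $G$ to be a trigonometric polynomial. Put $A=\mathcal PG$, $B=G-A$,
and
\[
\sigma=\|A\|_{L^4}^4+\|B\|_{L^4}^4,\qquad \lambda=2\|AB^*\|_{L^2}^2,\qquad
\mu=2\|A^*B\|_{L^2}^2 .
\]
H\"older's inequality gives $\lambda,\mu\le\sigma$. We have
$\|A^*A+B^*B\|_{L^2}^2=\sigma+\lambda$. Since $A^*B$ has only negative frequencies, it is
orthogonal to its adjoint, and $\|A^*B+B^*A\|_{L^2}^2=\mu$. Hence
$\|G\|_{L^4}^2=\|G^*G\|_{L^2}\ge\sqrt{\sigma+\lambda}-\sqrt\mu$. Using $GG^*$ gives the
same bound with $\lambda$ and $\mu$ exchanged. With $\tau=\min\{\lambda,\mu\}\le\sigma$ we
obtain
\[
\|G\|_{L^4}^2\ge\sqrt{\sigma+\tau}-\sqrt\tau\ge(\sqrt2-1)\sqrt\sigma,
\]
which implies \eqref{eq:riesz}.

Now consider, for arbitrary integrable $G$ and $H$, the bilinear map
\[
\mathcal B(G,H)=\Big(\frac1{k+1}\sum_{j=0}^kG_jH_{k-j}\Big)_{k=0}^{m-1}.
\]
Hilbert's inequality and Parseval's identity give
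\[
\sum_k\|\mathcal B(G,H)_k\|_1\le\sum_{i,j\ge0}\frac{\|G_i\|_2\|H_j\|_2}{i+j+1}
\le\pi\|G\|_{L^2}\|H\|_{L^2}.
\]
The Cauchy--Schwarz inequality, \eqref{eq:riesz} and $1+\sqrt2<\sqrt6$ give
\[
\sum_k\|\mathcal B(G,H)_k\|_2\le\frac\pi{\sqrt6}\|(\mathcal PG)(\mathcal PH)\|_{L^2}
\le\pi\|G\|_{L^4}\|H\|_{L^4}.
\]
The Schatten norms form an isometric complex interpolation scale. Bilinear interpolation
\cite[Theorems 4.4.1 and 5.1.2]{BL} therefore yields
\begin{equation}\label{eq:bilinear}
\sum_k\|\mathcal B(G,H)_k\|_p\le\pi\|G\|_{L^{2p}}\|H\|_{L^{2p}},\qquad1\le p\le2 .
\end{equation}

Finally let $W=(F^*F+\epsilon I)^{1/2}$. By the Wiener--Masani theorem \cite{WM}, a positive
matrix function that is bounded above and below can be written $W=H^*H$ with $H$ and
$H^{-1}$ bounded and analytic in the disc. Then $G=FH^{-1}$ is bounded and analytic, and
$\mathcal B(G,H)_k=F_k/(k+1)$. If $s$ runs over the singular values of $F(\zeta)$, the
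eigenvalues of $GG^*=FW^{-1}F^*$ are $s^2/\sqrt{s^2+\epsilon}\le\sqrt{s^2+\epsilon}$. Hence
$\|G\|_{L^{2p}}^2\le\|W\|_{L^p}=\|H\|_{L^{2p}}^2$. Apply \eqref{eq:bilinear} and let
$\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:schatten}(i) and (ii)]
Let $K>c_p(n,r)$ and take $u_+$ from Theorem \ref{thm:tangent}. For $m\le r$ and
$|\zeta|=1$, the matrix
\[
w(\zeta)=\frac1m\sum_{i,j=1}^m\zeta^{i-j}e_{ij}
\]
is a rank one projection, so $F(\zeta)=u_+(w(\zeta))$ satisfies $\|F(\zeta)\|_p\le K$. The
negative powers of $\zeta$ sit strictly above the diagonal and are annihilated by $u_+$.
Thus $F$ is a polynomial in $\zeta$, with
\[
F_k=\frac1m\,u_+\Big(\sum_{j=1}^{m-k}e_{j+k,j}\Big),\qquad
\|F_k\|_p\ge\frac{(m-k)^{1/p}}{2m}\ge\frac{m^{-1/p'}}2\Big(1-\frac km\Big),
\]
by Theorem \ref{thm:tangent}(ii) and \eqref{eq:uplus}. Moreover
\[
\sum_{k=0}^{m-1}\frac{1-k/m}{k+1}\ge\sum_{k=1}^m\frac1k-1\ge\log m-\frac12 .
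\]
Applying Lemma \ref{lem:hardy} and letting $K$ decrease to $c_p(n,r)$, we obtain
\begin{equation}\label{eq:master}
c_p(n,r)\ge\frac{m^{-1/p'}}{2\pi}\Big(\log m-\frac12\Big),\qquad1\le m\le r .
\end{equation}
The choice $p=1$, $m=r$ gives (i). For (ii) let $\Lambda=\min\{p',\log r\}$ and
$m=\lceil e^\Lambda\rceil\le r$. Since $m\le2e^\Lambda$ and $p'\ge2$, we have
$m^{1/p'}\le\sqrt2\,e$. Now \eqref{eq:master} and $c_p\ge1$ give
\[
\min\{p',\log2r\}\le\Lambda+\log2
\le\Big(2\sqrt2\,\pi e+\frac12+\log2\Big)c_p(n,r)\le26\,c_p(n,r).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:schatten}(iii)}\label{pf:large}
Since $c_p\ge1$, we may assume $p>11$. Put $q=p/2$ and $K=p/11$, and let $u$ be any map
satisfying \eqref{eq:u} for the Schatten $p$ norm. We will show that no such $u$ exists
when $r$ is large. The idea is that for suitably spread out $w$, the square $u(w)^2$ is
nearly a sum of positive contributions from single columns and single rows. A column's
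contribution hardly changes when the column is moved left, and a row's hardly changes when
the row is moved down. This lets us move a triangular matrix into a corner, where
\eqref{eq:u} sees its full norm.

For a real vector $v$ and a nonempty index set $J$ define
\[
y_{ij}=u(e_{ij}),\qquad C_J(v)=\frac1{|J|}\sum_{j\in J}u(ve_j^T)^2,\qquad
R_J(v)=\frac1{|J|}\sum_{i\in J}u(e_iv^T)^2 .
\]
The last two matrices are positive semidefinite, with $q$ norm at most $K^2\|v\|_2^2$. We
write $J<J'$ if every element of $J$ precedes every element of $J'$. We use the
Clarkson--McCarthy inequalities \cite{McCarthy}, valid for $q\ge2$:
\begin{equation}\label{eq:clarkson}
2\big(\|A\|_q^q+\|B\|_q^q\big)\le\|A+B\|_q^q+\|A-B\|_q^q
\le2^{q-1}\big(\|A\|_q^q+\|B\|_q^q\big).
\end{equation}

\begin{lemma}\label{lem:ramsey}
Let $k,m,L$ be positive integers, let $M=2^k$, and let $\mathcal F$ be a finite set of real
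vectors, of any finite lengths, with Euclidean norms at most $1$. There is $r_0$, depending
only on these data, such that for $r\ge r_0$ and every $u$ as above there is
$\Omega\subset\{1,\dots,r\}$ with $|\Omega|\ge L$ and the following properties.
\begin{enumerate}[(a)]
\item If $i,j,i',j'\in\Omega$ are distinct, then $\|y_{ij}y_{i'j'}\|_q\le K^2m^{-1/p}$.
\item Let $v=\sum_sc_se_{i_s}$ with $c\in\mathcal F$ and $S=\{i_1<i_2<\cdots\}\subset\Omega$,
and let $J<J'$ be subsets of $\Omega$ of size $M$. Then
\begin{align*}
\|C_J(v)-C_{J'}(v)\|_q&\le2K^2k^{-1/q}\quad\text{if }J'<S,\\
\|R_J(v)-R_{J'}(v)\|_q&\le2K^2k^{-1/q}\quad\text{if }S<J.
\end{align*}
\end{enumerate}
\end{lemma}
\begin{proof}
For each of the $24$ relative orders of $i,j,i',j'$, colour the four element index sets
according to whether the inequality in (a) holds. Next fix $c\in\mathcal F$, one of the two
inequalities in (b), and a level $0\le h<k$. An index set of the appropriate size splits in
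exactly one way into $J,J',S$ in the required order with $|J|=|J'|=2^h$. Colour it according
to whether the inequality holds for these smaller sets $J,J'$. The number of colourings and
the sizes of the coloured sets do not depend on $u$ or $r$. By Ramsey's theorem, for large
$r$ there is a set $\Omega$ on whose subsets every one of these colourings is constant. We
take $|\Omega|$ at least $L$, at least $4m$, and at least $M$ plus the greatest length in
$\mathcal F$.

For (a) it is now enough to find one valid instance of each relative order. Take four
consecutive groups of $m$ elements of $\Omega$ and assign them to $i,j,i',j'$ in that
relative order. Fix $i'$ and $j'$ in their groups, and let $(i_s,j_s)_{s=1}^m$ be a perfect
matching of the other two groups. For independent random signs $\varepsilon_s$, iterating
the first inequality in \eqref{eq:clarkson} and then using H\"older's inequality gives
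\[
\sum_{s=1}^m\|y_{i_sj_s}y_{i'j'}\|_q^q
\le\E\Big\|u\Big(\sum_s\varepsilon_se_{i_sj_s}\Big)y_{i'j'}\Big\|_q^q
\le(K^2m^{1/p})^q .
\]
Some product therefore has norm at most $K^2m^{1/p-1/q}=K^2m^{-1/p}$.

For the first inequality in (b), fix $c$ and let $S$ consist of the last elements of
$\Omega$. Divide the first $M$ elements of $\Omega$ dyadically. Let $\mu_h$ be the mean of
$\|C_J(v)\|_q^q$ over the dyadic blocks $J$ of size $2^h$. By the second inequality in
\eqref{eq:clarkson}, the mean of $\|\frac12(C_J(v)-C_{J'}(v))\|_q^q$ over sibling blocks of
size $2^h$ is at most $\mu_h-\mu_{h+1}$. These $k$ differences sum to at most
$\mu_0\le K^{2q}$. So at some level $h<k$ one pair of siblings satisfies the required bound.
The colouring is constant, so the bound holds for all $J<J'<S$ in $\Omega$ with
$|J|=|J'|=2^h$. For sets of size $M$, split each into $2^{k-h}$ pieces of size $2^h$, pair
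the pieces, and average. The second inequality in (b) is proved in the same way with the
order reversed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:schatten}(iii)]
We start from the usual test matrix for triangular truncation. Let
$\ell=\lfloor e^p\rfloor$ and let $x\in\R^{\ell\times\ell}$ have zero diagonal and entries
$x_{ab}=1/(\pi e(a-b))$ elsewhere. Hilbert's inequality gives $\|x\|_\infty\le1/e$, so
$\|x\|_p\le1$. Let $t$ be the lower triangular part of $x$. Its rows and columns have
Euclidean norm at most $1$. Testing $t$ on the constant unit vector gives
\begin{equation}\label{eq:test}
\|t\|_p\ge\|t\|_\infty\ge\frac1{\pi e}\Big(\sum_{s=1}^\ell\frac1s-1\Big)
\ge\frac{p-1}{\pi e}>2^{1/p}K,
\end{equation}
where the last step uses $p>11$.

Let $k$ and $m$ be integers to be chosen later, and let $M=2^k$. Form $\mathcal F$ from the
vectors $(t_{ab})_{a\ge b}$, one for each $b$, and $(t_{ab})_{b\le a}$, one for each $a$, by
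repeating every entry $M$ times and dividing by $\sqrt M$. Apply Lemma \ref{lem:ramsey} with
$L=4\ell M$, and choose subsets of $\Omega$ of size $M$ in the order
\[
J_1<I_1<J_2<I_2<\dots<J_{2\ell}<I_{2\ell}.
\]
Let $\xi_a$ and $\eta_b$ be the indicator vectors of $I_a$ and $J_b$ divided by $\sqrt M$.
For $g\in\R^{2\ell\times2\ell}$ put
\[
\tilde g=\sum_{a,b}g_{ab}\,\xi_a\eta_b^T,\qquad
Q(g)=\sum_bC_{J_b}\Big(\sum_ag_{ab}\xi_a\Big)+\sum_aR_{I_a}\Big(\sum_bg_{ab}\eta_b\Big).
\]
Note that $\|\tilde g\|_p=\|g\|_p$. In the expansion of $u(\tilde g)^2$, the products with
a common column index add up to the first sum in $Q(g)$, and those with a common row index
add up to the second. By inclusion and exclusion,
\[
u(\tilde g)^2-Q(g)=\sum_{i\ne i',\,j\ne j'}\tilde g_{ij}\tilde g_{i'j'}\,y_{ij}y_{i'j'}
-\sum_{i,j}\tilde g_{ij}^2\,y_{ij}^2 .
\]
The sets $I_a$ are disjoint from the sets $J_b$, so every nonzero term of the first sum has
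four distinct indices and Lemma \ref{lem:ramsey}(a) applies. For the second sum, split
$I_a\times J_b$ into $M$ perfect matchings. Over each matching,
\[
\Big\|\sum y_{ij}^2\Big\|_q=\Big\|\E\,u\Big(\sum\varepsilon_{ij}e_{ij}\Big)^2\Big\|_q
\le K^2M^{2/p}.
\]
Since $\tilde g_{ij}=g_{ab}/M$ on $I_a\times J_b$, we conclude that
\begin{equation}\label{eq:square}
\|u(\tilde g)^2-Q(g)\|_q\le\mathcal E(g):=
K^2\big(M^2m^{-1/p}+M^{2/p-1}\big)\Big(\sum_{a,b}|g_{ab}|\Big)^2 .
\end{equation}

We apply this to the two matrices
\[
g_1=\begin{bmatrix}t&0\\0&t\end{bmatrix},\qquad
g_2=\begin{bmatrix}0&0\\t&0\end{bmatrix}.
\]
If $a<b$, then $I_a<J_b$ and $u(\xi_a\eta_b^T)=0$. Hence
$u(\tilde g_1)=u(\widetilde{x\oplus x})$. The matrix $\tilde g_2$ is supported on a corner.
By \eqref{eq:u} and Theorem \ref{thm:tangent}(ii),
\begin{equation}\label{eq:ends}
\|u(\tilde g_1)\|_p\le2^{1/p}K,\qquad\|u(\tilde g_2)\|_p\ge\|t\|_p .
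\end{equation}
For $a,b\le\ell$ put $v_b=\sum_{a\ge b}t_{ab}\xi_{\ell+a}$ and
$v_a'=\sum_{b\le a}t_{ab}\eta_b$. Dropping positive semidefinite terms from $Q(g_1)$, we
have
\begin{align*}
Q(g_2)&=\sum_{b=1}^\ell C_{J_b}(v_b)+\sum_{a=1}^\ell R_{I_{\ell+a}}(v_a'),\\
Q(g_1)&\ge\sum_{b=1}^\ell C_{J_{\ell+b}}(v_b)+\sum_{a=1}^\ell R_{I_a}(v_a')\ge0 .
\end{align*}
Here $J_b<J_{\ell+b}<\bigcup_{a\ge b}I_{\ell+a}$ and $\bigcup_{b\le a}J_b<I_a<I_{\ell+a}$.
Lemma \ref{lem:ramsey}(b) thus compares the two lines term by term, and gives
$\|Q(g_2)\|_q\le\|Q(g_1)\|_q+4\ell K^2k^{-1/q}$. Combine this with \eqref{eq:square},
\eqref{eq:ends} and the identity $\|A^2\|_q=\|A\|_p^2$ for Hermitian $A$:
\[
\|t\|_p^2\le2^{2/p}K^2+4\ell K^2k^{-1/q}+\mathcal E(g_1)+\mathcal E(g_2).
\]
Choosing first $k$ and then $m$ large, in terms of $p$ alone, makes the last three terms so
small that this contradicts \eqref{eq:test}. Let $r_0(p)$ be the number given by Lemma
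\ref{lem:ramsey} for these choices. For $r\ge r_0(p)$ no map $u$ satisfies \eqref{eq:u}, so
$c_p(n,r)\ge K=p/11$ by Theorem \ref{thm:tangent}(iii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}\label{pf:general}
\begin{lemma}\label{lem:convex}
Let $\Psi$ be a symmetric gauge with $\Psi(s+s')^q\ge\Psi(s)^q+\Psi(s')^q$ whenever $s$ and
$s'$ have disjoint supports. Let $A,B$ be square matrices of the same size, not both zero,
and put $\rho=\max_{\zeta^4=1}\|A+\zeta B\|_\Psi$. Then
\[
\rho^q\ge\|A\|_\Psi^q+\Big(\frac{\|B\|_\Psi^2}{16\rho}\Big)^q .
\]
\end{lemma}
\begin{proof}
Note that $\|A\|_\Psi,\|B\|_\Psi\le\rho$. Multiplying both matrices by a unitary, we may
assume $A\ge0$. Replacing $B$ by $iB$ if necessary, we may also assume that
$\beta=\|\im B\|_\Psi\ge\frac12\|B\|_\Psi$. Put
\[
P=\frac14\sum_\pm\big(|A\pm B|+|(A\pm B)^*|\big),\qquad\text{so that }\|P\|_\Psi\le\rho .
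\]
Every square matrix $F=U|F|$ satisfies $\re F\le\frac12(|F|+|F^*|)$, because
$(U-I)|F|(U-I)^*\ge0$. Apply this to $e^{-i\phi}(A+B)$ and $e^{i\phi}(A-B)$ and average:
\[
(\cos\phi)A+(\sin\phi)\im B\le P\qquad(\phi\in\R).
\]
Thus $E=P-A\ge0$, and $\pm\tau\im B\le E+\tau^2A$ for $0\le\tau\le1$. Comparing diagonal
entries in an eigenbasis of $\im B$ gives $\tau\beta\le\|E\|_\Psi+\tau^2\rho$. With
$\tau=\beta/2\rho$ this reads
\[
\|E\|_\Psi\ge\frac{\beta^2}{4\rho}\ge\frac{\|B\|_\Psi^2}{16\rho}.
\]
Finally let $Y=[A^{1/2}\mid E^{1/2}]$. Then $P=YY^*$, and $A\oplus E$ is the block diagonal
part of $Y^*Y$. Hence $\rho^q\ge\|A\oplus E\|_\Psi^q\ge\|A\|_\Psi^q+\|E\|_\Psi^q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
A Banach lattice with no lower $q$-estimate for finite $q$ contains, for all $m$ and
$\epsilon>0$, disjoint vectors spanning $\ell_\infty^m$ with distortion at most $1+\epsilon$
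\cite[Theorem 1.f.12]{LT}. In the sequence space generated by $\Phi$ these vectors may be
taken finitely supported, and we view them as diagonal matrices. Every $m$ point metric
space embeds isometrically into $\ell_\infty^m$, so (i) follows.

For (ii), the sequence $\gamma_m$ is nondecreasing and submultiplicative, so
$\lim_m\log\gamma_m/\log m=\inf_{m\ge2}\log\gamma_m/\log m$. This shows that the two forms
of (c) agree. By \eqref{eq:lowerq}, $\|I_m\otimes z\|_\Phi\ge\Gamma^{-1}m^{1/q}\|z\|_\Phi$,
so the upper Boyd index is at most $q$. Hence (c) implies (b) by Proposition
\ref{prop:upper}(iii), and (b) clearly implies (a).

Suppose now that $\gamma_m=m$ for every $m$. Define
\[
\Psi(s)=\max\Big(\sum_k\Phi(s\mathbf 1_{S_k})^q\Big)^{1/q},
\]
with the maximum over all partitions $(S_k)$ of the indices. This symmetric gauge satisfies
the hypothesis of Lemma \ref{lem:convex}, and $\Phi\le\Psi\le\Gamma\Phi$.

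Fix $L\ge1$ and choose $z\in\C^{\ell\times\ell}$ with $\|z\|_\Phi=1$ and
$\|I_{2^L}\otimes z\|_\Phi\ge2^{L-1}$. The triangle inequality gives
$\|I_{2^j}\otimes z\|_\Phi\ge2^{j-1}$ for $0\le j\le L$. Let $r=2^L\ell$, let
$K>c_\Phi(r,r)$, and take $u_+$ from Theorem \ref{thm:tangent}. We use a matrix form of the
Riesz product. For $|\zeta|=1$ let
$\Pi(\zeta)=\frac12\left[\begin{smallmatrix}1&\bar\zeta\\\zeta&1\end{smallmatrix}\right]$,
a rank one projection, and put
\begin{align*}
w_k&=(\tfrac12I_2)^{\otimes(L-k)}\otimes\Pi(\zeta_k)\otimes\Pi(\zeta_{k-1})\otimes\dots
\otimes\Pi(\zeta_1)\otimes z,&&0\le k\le L,\\
b_k&=(\tfrac12I_2)^{\otimes(L-k)}\otimes\tfrac12e_{21}\otimes\Pi(\zeta_{k-1})\otimes\dots
\otimes\Pi(\zeta_1)\otimes z,&&1\le k\le L.
\end{align*}
Indices are ordered lexicographically. Since
$\|w\otimes z\|_\Phi\le\|w\|_1\|z\|_\Phi$, we have $\|w_k\|_\Phi\le1$. Therefore
$\|u_+(w_k)\|_\Psi\le\Gamma K$ for every choice of the phases. The matrix
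$w_k-w_{k-1}-\zeta_kb_k$ is strictly upper triangular, so
\[
u_+(w_k)=u_+(w_{k-1})+\zeta_k\,u_+(b_k).
\]
The matrix $b_k$ lies on the first block subdiagonal for intervals of length $2^{k-1}\ell$.
Its nonzero singular values are those of $2^{k-L-1}I_{2^{L-k}}\otimes z$. Hence
$\nu_\Phi(b_k)=\|b_k\|_\Phi\ge\frac14$, and $\|u_+(b_k)\|_\Psi\ge\frac18$.

Neither $w_{k-1}$ nor $b_k$ depends on $\zeta_k$. By Lemma \ref{lem:convex} we can choose
$\zeta_1,\dots,\zeta_L$ in turn so that each step increases $\|u_+(w_k)\|_\Psi^q$ by at
least $(1024\,\Gamma K)^{-q}$. Thus $(\Gamma K)^q\ge L(1024\,\Gamma K)^{-q}$, and so
\[
c_\Phi(r,r)\ge\frac{L^{1/(2q)}}{32\,\Gamma}.
\]
Since $L$ is arbitrary, (a) fails.
\end{proof}

\subsection{Proof of Theorem \ref{thm:d}}\label{pf:d}
\begin{proof}
Let $a=\theta(x)$, $b=\theta(y)$, $s=\|x\|_2^2$ and $t=\|y\|_2^2$. Put $A=\tr(ab)$ and
$F=\|ab\|_1=\|x^*y\|_1$. Then
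\[
\|\Theta(x)-\Theta(y)\|_2^2=s^2+t^2-2A^2,\qquad d(x,y)^2=(s+t)^2-4F^2 .
\]
We have $0\le A\le F$. H\"older's inequality gives the reverse bound
\[
F\le\|a^{1/2}\|_4\|a^{1/2}b^{1/2}\|_2\|b^{1/2}\|_4=(st)^{1/4}A^{1/2},
\]
which is familiar from quantum hypothesis testing \cite{ANSV}. Hence
$2F^2\le2\sqrt{st}\,A\le st+A^2$, and
\begin{align*}
d(x,y)^2-\|\Theta(x)-\Theta(y)\|_2^2&=2(st+A^2-2F^2)\ge0,\\
2\|\Theta(x)-\Theta(y)\|_2^2-d(x,y)^2&=(s-t)^2+4(F^2-A^2)\ge0 .
\end{align*}
Now let $r\ge2$ and $n\ge3$. For $v\in\operatorname{span}\{e_2,e_3\}$ put
$x_v=[\,e_1\mid\epsilon v\mid0\,]$. By \eqref{eq:d},
\[
d(x_v,x_{v'})^2=\epsilon^2\big(4+O(\epsilon^2)\big)D_2(v,v')^2 .
\]
So every finite subset of $(\C^2/U(1),D_2)$ embeds into $(\quot,d)$ with distortion
arbitrarily close to $1$. The Euclidean distortion of $\C^2/U(1)$ is $\sqrt2$, and it equals
the supremum of the Euclidean distortions of its finite subsets
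\cite[Corollary 37 and Proposition 31]{CIM}. This proves (i).

For (ii) and (iii) let $X_0=xx^*-\frac snI$ and $Y_0=yy^*-\frac tnI$. If $r=1$, the
eigenvalues of $xx^*-yy^*$ are $\lambda$, $-\mu$ and zeros, with $\lambda,\mu\ge0$, and
$d(x,y)=\lambda+\mu$ \cite{BD}. Then
\[
\|X_0-Y_0\|_2^2=\frac12(\lambda+\mu)^2+\Big(\frac12-\frac1n\Big)(\lambda-\mu)^2,
\]
which lies between $\frac12d(x,y)^2$ and $(1-\frac1n)d(x,y)^2$. Conversely,
$d(0,e_i)=1$ and $d(e_i,e_j)=2$ for $i\ne j$. If a map $f$ into a Hilbert space has lower
and upper Lipschitz constants $1$ and $K$, then
\[
2n(n-1)\le\sum_{i<j}\|f(e_i)-f(e_j)\|^2\le n\sum_i\|f(e_i)-f(0)\|^2\le n^2K^2 .
\]
This proves (ii). If $n=r=2$, then $F^2=\tr(X_0Y_0)+\frac12st+2|\det x||\det y|$ and
$s^2=2\|X_0\|_2^2+4|\det x|^2$, and similarly for $t$. Substituting in \eqref{eq:d} gives
\[
d(x,y)^2=2\|X_0-Y_0\|_2^2+4\big(|\det x|-|\det y|\big)^2,
\]
which proves (iii).
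\end{proof}

\end{document}
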